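# A Constant-Factor Rounding Algorithm for the Stochastic Empty Container Repositioning Problem on Arbitrary Uncapacitated Metric Networks

Claude

*Autonomous unpublished manuscript*

Learning and sampling methods for the two-stage stochastic empty container repositioning (ECR) problem are analysed for fractional plans, but a liner operator must move whole containers. This paper bounds the cost of that requirement. We consider one container type, a fixed fleet, no vessel capacities or transit times, and transport costs proportional to one metric in both stages. Supplies, demands, freight rates, and port-dependent storage and leasing costs may be correlated in any way. For finitely many scenarios, we prove that every fractional plan can be rounded in randomized polynomial time to an integer plan with the same fleet, at an expected cost larger by at most an absolute constant factor. The constant is large, but it does not depend on the network, the fleet, or the distribution. If second-stage freight rates are at most a given multiple of the first-stage rate, samples of the distribution suffice. With random vessel capacities, no constant factor is possible.

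## 1. Introduction

Trade imbalances leave empty containers at ports that do not need them. An operator therefore moves empties before demand is known. Afterwards it corrects the plan by further shipments, storage, and leasing. Zhou et al. [1] model this decision as a two-stage stochastic program. Their algorithm, SPELL, replaces the expected recourse cost by a separable piecewise linear function, so that the resulting subproblem is a network flow problem.

### 1.1. Motivation

Network flow subproblems have integer solutions, and Zhou et al. note that the ECR variables are integers. Their convergence theorem, however, assumes a convex feasible set and so concerns the fractional optimum.

The distinction matters. Each scenario is a network problem, but the expectation over scenarios is not. A fractional plan can serve a customer with half a container from each of two ports, and it can pair the halves differently in each scenario.

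Rounding such a plan is delicate because the fleet is fixed. Rounding up at one port forces rounding down at another. The missing container may then have to be fetched from much farther away than any shipment in the fractional plan. We ask whether the fractional optimum nevertheless predicts the cost of the best integer plan, and whether such a plan can be found efficiently.

### 1.2. Literature Review

Two-stage ECR models were studied by Cheung and Chen [2] and Long et al. [3]. SPELL builds on the SHAPE algorithm [4]. Powell et al. [5] prove convergence of separable learning methods for separable objectives with integer breakpoints. For nonseparable problems, they report near-optimal numerical results.

Constant factors are known for special demand patterns.

- If each scenario requests one container, the problem is essentially metric $k$-median [6], whose approximation threshold is now known [7]. With first-stage movement costs it becomes mobile facility location [8].
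- If each scenario requests several containers at a single port, it corresponds to fault-tolerant $k$-median [9].
- At the other extreme, Caragiannis et al. [10] obtain a factor 2 when demand consists of exactly $k$ independent requests, so that every scenario uses the whole fleet.

These are the closest results. For arbitrary demands on $n$ ports, the best general bound we know is the $O(\log n)$ factor obtained from tree embeddings [11]. Approximation algorithms for network inventory models [12, 13] treat stock that is bought, rather than drawn from a fixed integer fleet.

Our proof uses several established devices: random thresholds [14], cheapest-first selection of centres [15], dependent rounding [16], the parity argument behind $T$-joins [17], and uncrossing of cuts. The sampling argument follows Charikar et al. [18].

### 1.3. Contribution

First, for the uncapacitated metric model of Section 2, we prove a constant integrality gap and give a constant-factor algorithm. The result holds on every metric and for every finite demand distribution, and it uses no additional containers. Second, under a bound on freight rates, we show that samples suffice. Third, we show that the gap is unbounded if either vessel capacities or the metric may depend on the scenario.

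Section 2 gives the model and the main theorem. Section 3 describes the algorithm. Section 4 treats sampling and the limits of the result, and Section 5 concludes. The rounding theorem is proved in the Appendix.

## 2. Problem Formulation

Let $V$ be a set of $n$ ports with a metric $d$. A *flow* $f$ assigns a nonnegative amount to each ordered pair of ports. All input data are rational. Table 1 lists the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert f\rvert$ | transport cost $\sum_{u,v} f(u,v)d(u,v)$ |
| $\operatorname{div}f$ | outflow minus inflow |
| $z(A)$ | $\sum_{v\in A}z(v)$ |
| $W(x,y)$ | least $\lvert f\rvert$ with $\operatorname{div}f=x-y$ |
| $x^0\in\mathbb Z_+^V$, $k=x^0(V)$ | initial stock and fleet size |
| $D\in\mathbb Z^V$ | demand minus supply |
| $\lambda>0$ | freight rate |
| $h,w\ge0$ | vectors of storage and leasing costs |

### 2.1. Deterministic ECR Model

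Given the stock $x$ and the data $\omega=(D,\lambda,h,w)$, the operator ships containers, stores any surplus, and leases any shortfall. The cost is

$$Q(x,\omega)=\min_f\ \lambda|f|+\langle h,y^+\rangle+\langle w,y^-\rangle,\qquad y=x-D-\operatorname{div}f.$$

By linear programming duality,

$$Q(x,\omega)=\max\{\langle\phi,D-x\rangle:\ \phi\text{ is }\lambda\text{-Lipschitz},\ -h\le\phi\le w\}.\tag{1}$$

If $x$ is integral, some optimal flow is integral.

### 2.2. Two-Stage Stochastic ECR Model

A *plan* is a vector $x\ge0$ with $x(V)=k$, chosen before $\omega$ is revealed. With first-stage freight rate $\lambda_0\ge0$ and storage costs $h_0\ge0$, its cost is

$$F(x)=\lambda_0W(x^0,x)+\langle h_0,x\rangle+\mathbb E\,Q(x,\omega).\tag{2}$$

**Theorem 1.** *There is an absolute constant $C^*$ with the following property. Given model (2) with a finite list of scenarios and a rational plan $x$, a randomized algorithm finds, in expected polynomial time, an integer plan $X$ with $\mathbb E F(X)\le C^*F(x)$.*

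Minimizing (2) over fractional plans is a linear program. Theorem 1 therefore gives both an integrality gap of at most $C^*$ and a $C^*$-approximation algorithm. It also applies to any plan produced by a learning method.

## 3. Solving Methodology

For $z(V)\le0$, let $N(z)$ be the least cost of pairing all of $z^+$ with part of $z^-$. By duality,

$$N(z)=\max\{\langle\phi,z\rangle:\ \phi\ge0,\ \phi\text{ is 1-Lipschitz}\}.\tag{3}$$

We may take $\min\phi=0$ in (3). Put $N(z)=\infty$ if $z(V)>0$.

**Theorem 2.** *Let each of finitely many scenarios have a positive probability, a vector $D_\omega\in\mathbb Z^V$, and a sign $\varepsilon_\omega=\pm1$. Put*

$$G(x)=\mathbb E\,N(\varepsilon_\omega(D_\omega-x)).$$

*Suppose that $x\in\mathbb Q^V$, $x(V)\in\mathbb Z$, and $G(x)<\infty$. In expected polynomial time one can find a random $X\in\mathbb Z^V$ with $X(V)=x(V)$ and $\mathbb E G(X)\le C\,G(x)$, where $C$ is an absolute constant.*

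**Proposition 1.** *Theorem 2 implies Theorem 1.*

*Proof.* Let $N_u$ be (3) with the additional constraint $\phi\le u$. Splitting $\phi$ in (1) into its positive and negative parts gives

$$Q(x,\omega)\le\lambda N_{w/\lambda}(D-x)+\lambda N_{h/\lambda}(x-D)\le2Q(x,\omega).$$

For plans we also have $W(x^0,x)=N(x^0-x)$. Moreover, $\langle h_0,x\rangle=\lambda'N_{h_0/\lambda'}(x)$ whenever $\lambda'$ exceeds the Lipschitz constant of $h_0$.

In primal form, $N_u(z)$ allows additional units of $z^-$ to be bought at port $v$ for $u(v)$ each. For each such term, attach to each port $v$ a new leaf at distance $u(v)$, using $v$ itself if $u(v)=0$. Extend all vectors by zero, and subtract the integer $\|D\|_1+k$ from that term's argument at its own leaves. This turns $N_u$ into $N$.

We obtain a nonnegative combination $\Sigma$ of terms $N(\varepsilon(D-x))$, with total weight $L$, such that $F\le\Sigma\le2F$ on plans. After normalizing the weights, apply Theorem 2 to

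$$\Sigma'(x)=\Sigma(x)+L\,N(-x)+L\,N(x-k1_V),$$

where $1_V$ indicates the original ports. The added terms vanish on plans.

Repair the resulting $X$ by first filling its negative entries and then moving all mass from the leaves to ports. With optimal integral transports, the repair costs at most $2N(-X)+N(X-k1_V)$. Each term $N(\cdot)$ is 1-Lipschitz with respect to $W$. Hence the repaired plan costs at most $2\Sigma'(X)$, whose expectation is at most $4C\,F(x)$. ∎

The algorithm for Theorem 2 has five steps.

1. Solve each scenario at $x$. Record how far each port is from a fixed amount of unused stock or unused room, which we call *slack*.
2. For each probability level $p_m=\kappa^{-m}$, patch the scenario solutions together. This expresses $x$ as an integer vector, plus a sparse remainder, plus a cheap error.
3. Connect the levels in one auxiliary flow network.
4. Round its flow without bias. This makes $x$ a multiple of $2^{-14}$ at every port.
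5. Remove the remaining fourteen binary digits one at a time, using nested minimum-cost matchings.

Fix a scenario. Rounding errors that travel less than the distance to slack are charged to the cost of the fractional solution. Errors that travel farther are spread so thinly that the nearby slack absorbs them.

*Differences from SPELL.* SPELL obtains a network problem by approximating the objective separably. Step 3 instead builds a network from the solutions of the scenarios. Its nodes record which ports must be rounded together and at what distance.

## 4. Performance Analysis

### 4.1. Unknown Distributions

**Proposition 2.** *In model (2), let $\lambda_0>0$ and $\lambda\le\Lambda\lambda_0$ almost surely. Let the distribution be otherwise arbitrary, with finite optimal cost. From $\lceil8\Lambda^2(n\ln(k+1)+3)\rceil$ independent samples one can compute an integer plan that, with probability at least $4/5$, costs at most $20C^*+3$ times the integer optimum.*

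*Proof.* Let $\hat F$ be the empirical objective and put $t(X)=\lambda_0W(x^0,X)\le F(X)$. We have $|Q(X,\omega)-Q(x^0,\omega)|\le\Lambda t(X)$. There are at most $(k+1)^n$ integer plans. By Hoeffding's inequality, with probability at least $9/10$ they all satisfy

$$|\hat F(X)-\hat F(x^0)-F(X)+F(x^0)|\le t(X)/2.$$

In that event, $F(X)\le2\hat F(X)+3F(X^*)$ for an optimal integer plan $X^*$.

Apply Theorem 1 to a fractional minimizer of $\hat F$. Then $\mathbb E\hat F(X)\le C^*F(X^*)$, and Markov's inequality completes the proof. ∎

### 4.2. Limits of the Guarantee

The model contains metric $k$-median, so it has no approximation scheme unless P = NP (see [7]). The next example explains two of our assumptions.

**Proposition 3.** *If vessel capacities or the metric may depend on the scenario, the integrality gap is unbounded, even with five ports and two containers.*

*Proof.* Take four depots and one customer port, with $\lambda_0=0$ and $\lambda=1$. Leasing costs $w\ge1$ everywhere. First-stage storage at the customer port costs $w$, and all other storage is free.

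The customer requests one container. A uniformly random pair of depots can ship to it at unit cost. The other two depots have no vessel space, or are at distance $w$.

Half a container at each depot costs 1. An integer plan either uses the customer port or leaves two depots empty. It therefore costs at least $w/6$. ∎

## 5. Conclusion

In the uncapacitated two-stage ECR model with a common metric, indivisibility of containers costs at most a constant factor. The factor is independent of the network and the distribution, and it is attained algorithmically.

The constant from our proof is far too large for practical use, and we report no numerical experiments. Its true value remains open, as do the extensions to transit times and to more than two stages.

## Appendix

## A. Proof of the Rounding Theorem

Scale $d$ so that distinct points are at distance at least 1, and let $\Delta$ be the diameter. We write $B$ and $\bar B$ for open and closed balls and $1_v$ for a unit vector. The symbol $\equiv$ denotes equality modulo integer vectors, and $C$ denotes absolute constants. Bounds by $C\,G(x)$ hold in expectation over the algorithm's random choices.

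A *gauge* is a nonnegative 1-Lipschitz function $\rho$. Define

$$\|z\|_\rho=\min\{|f|+\langle\rho,|R|\rangle:z=\operatorname{div}f+R\},\qquad [z]_\rho=\min_{Y\in\mathbb Z^V}\|z-Y\|_\rho .$$

We use three standard facts about minimum-cost flows.

- $\|z\|_\rho$ is the maximum of $\langle\phi,z\rangle$ over 1-Lipschitz $\phi$ with $|\phi|\le\rho$.
- If $z$ is integral, so is some optimal pair $(f,R)$.
- If $z=a-b$ with $a,b\ge0$, some optimum pairs part of $a$ directly with part of $b$. Each pair $u,u'$ has $d(u,u')\le\rho(u)+\rho(u')$, and unpaired mass pays $\rho$.

A vector $a\ge0$ is *$(K,\rho)$-sparse* if $a(B(v,\rho(v)))\le K$ for all $v$. Put $\theta=1/64$.

### A.1. Four Lemmas on Flows

**Lemma 1.** *Let $\rho$ be a gauge, let $a,a'$ be 1-Lipschitz, and let $\tau$ be uniform on $[1/8,1/4]$. If $O=\{a<\tau\rho\}\setminus\{a'<\tau\rho\}$, then $\mathbb E\|1_O\operatorname{div}f\|_\rho\le C|f|$ for every flow $f$.*

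*Proof.* If $\{a<\tau\rho\}$ separates $u$ from $u'$, then $|a(u)-\tau\rho(u)|\le\frac54d(u,u')$. This has probability at most $20d(u,u')/\rho(u)$, and the same holds for $a'$. Keep the arcs inside $O$. For each arc that crosses its boundary, pay $\rho$ at the inner end. ∎

**Lemma 2.** *Let $\sigma\ge0$ be $\frac12$-Lipschitz, let $f$ be a flow, and let $R$ be a vector. Put $\mathcal W=|f|+\langle\sigma,|R|\rangle$. Let $\partial(A)$ be $|R|(A)$ plus the flow crossing the boundary of $A$ in either direction.*

*There are disjoint sets, called clusters, and a set $\mathcal Z\subseteq V$ such that:*

1. *each cluster $A$ lies in some $B(v,\sigma(v))$ and has $\partial(A)<1/4$;*
2. *each unclustered point with $\sigma>0$ lies in $B(z,2\sigma(z))$ for some $z\in\mathcal Z$;*
3. *$\sigma>0$ on $\mathcal Z$, and $\sigma(\mathcal Z)\le8\mathcal W$.*

*Proof.* Call $v$ good if $\partial(B(v,t))<1/4$ for some $0<t\le\sigma(v)$, and choose one such ball for each good point. We have

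$$\partial(A\setminus A')+\partial(A'\setminus A)\le\partial(A)+\partial(A').$$

So when two chosen sets meet, one of them can be replaced by its difference with the other. This preserves the union. Repeating it gives disjoint clusters.

Scan the points that are not good and have $\sigma>0$ in order of decreasing $\sigma$. Put $z$ in $\mathcal Z$ if $B(z,\sigma(z))$ misses the balls of the points already chosen. This gives property 2.

For $z\in\mathcal Z$ we have $\sigma(z)/4\le\int_0^{\sigma(z)}\partial(B(z,t))\,dt$. An arc contributes at most its cost to each of at most two of these integrals. Also, $\sigma(z)\le2\sigma$ on $B(z,\sigma(z))$. The integrals therefore sum to at most $2\mathcal W$. ∎

Let $f(L,L')$ be the flow between two sets in either direction, and let $|f|_A$ be the cost of the arcs inside $A$. Suppose that $Z$ is integral and $Z(L)<\frac12+f(L,A\setminus L)$ for all $L\subseteq A$. Then $Z(L)\le2f(L,A\setminus L)$. Integrating over level sets gives

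$$\langle\phi1_A,Z\rangle\le2|f|_A\quad\text{for every 1-Lipschitz }\phi\ge0.\tag{A.1}$$

The next lemma says that a sparse vector congruent to a nonnegative vector nearly fits inside it.

**Lemma 3.** *Let $P$ be $(1/4,\rho)$-sparse and let $s\ge0$. One can pair a part $P'$ of $P$ with part of $s$, moving mass at $u$ by at most $\rho(u)$, so that*

$$\text{transport cost}+\langle\rho,P-P'\rangle\le56\,[P-s]_\rho.$$

*If $s$ is also $(1/4,\rho)$-sparse, then $\|P-s\|_\rho\le112\,[P-s]_\rho$.*

*Proof.* Put $\sigma=\rho/8$. By duality and scaling, it suffices to prove $\langle\phi,P-s\rangle\le7[P-s]_\rho$ for 1-Lipschitz $\phi$ with $0\le\phi\le\sigma$.

Take an optimal representation $P-s=Z+\operatorname{div}f+R$ with $Z$ integral, and apply Lemma 2. Then $\mathcal W\le[P-s]_\rho$. Let $\phi_1$ be the minimum of $\phi$ and the distance to the unclustered points.

If $\phi(u)>\phi_1(u)$, then $d(u,v)<\sigma(u)$ for some unclustered $v$. Thus $\sigma(v)>0$, and $v\in B(z,2\sigma(z))$ for some $z\in\mathcal Z$. Since $\sigma$ is $\frac18$-Lipschitz, we get $\sigma(u)\le2\sigma(z)$ and $u\in B(z,\rho(z))$. Sparsity now gives

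$$\langle\phi-\phi_1,P\rangle\le\sigma(\mathcal Z)/2\le4\mathcal W.$$

Each cluster has $P(A)+\partial(A)<1/2$, so (A.1) applies to $Z$. Hence $\langle\phi_1,P-s\rangle\le\langle\phi_1,Z\rangle+\mathcal W\le3\mathcal W$. Adding the two bounds proves the claim. ∎

**Lemma 4.** *For $j=1,\dots,J$, suppose that*

$$x=D_j+s_j+\operatorname{div}f_j\quad\text{on a set }U_j,$$

*where $D_j$ is integral and $s_j\ge0$. Let $\rho$ be a gauge and put $B_v=B(v,\rho(v))$. Suppose that each $v$ with $\rho(v)>0$ has an index $j(v)$ such that $B_v\subseteq U_{j(v)}$ and $s_{j(v)}(B_v)\le\theta$.*

*Then some $(4\theta,\rho/300)$-sparse $S$ satisfies $[x-S]_\rho\le C\sum_j|f_j|$. If $s_{j(v)}(B_v)=0$ for all $v$, one may take $S=0$.*

*Proof.* Apply Lemma 2 with $\sigma=\rho/100$, $f=\sum_jf_j$, and $R=0$. Then $\mathcal W=\sum_j|f_j|$.

*Step 1: make the integer parts agree.* Say that $j$ fits a cluster $A$ if $A\subseteq U_j$ and $s_j(A)\le\theta$. Every cluster has a fitting index. Choose one, $j^*$, that minimizes $|f_{j^*}|_A$, and put $Y=D_{j^*}$ on $A$.

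For any other fitting $j$, inequality (A.1) applies to $\pm(D_j-Y)$ with the flow $f_j+f_{j^*}$, because $\theta+\partial(A)<1/2$. So $D_j$ and $Y$ have the same total on $A$, and their transport distance there is at most $4|f_j|_A$.

Replace $D_j$ by $Y$ on $A$ and add this transport to $f_j$. Over all clusters, this multiplies $|f_j|$ by at most 5. A cluster that meets $B(v,\rho(v)/2)$ lies in $B_v$. Therefore

$$D_{j(v)}=Y\quad\text{at all clustered points of }B(v,\rho(v)/2).\tag{A.2}$$

*Step 2: patch.* For $j\le J$, put

$$K_j=\{z\in\mathcal Z:j(z)=j\},\qquad K_{J+j}=\{v:\rho(v)>0,\ j(v)=j\}.$$

Draw $\tau$ as in Lemma 1. Assign each $u$ with $\rho(u)>0$ to the first $l$ such that $d(u,K_l)<\tau\rho(u)$. Then $u\in B(v,\rho(v)/3)$ for some $v\in K_l$. On patch $l$, use the representation whose index $j$ defines $K_l$.

Each patch has the form required by Lemma 1, so the flow terms have total expected norm at most $C\mathcal W$. The terms $s_j$ on the first $J$ patches have total norm at most $2\theta\rho(\mathcal Z)\le C\mathcal W$. Entries at points with $\rho=0$ have norm zero. Hence, for some $\tau$,

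$$x=Y'+S'+\eta,\qquad \|\eta\|_\rho\le C\mathcal W.$$

Here $Y'$ is integral and equals $Y$ at clustered points. The vector $S'\ge0$ is supported on points $u$ with $d(u,\mathcal Z)\ge\rho(u)/8>0$.

For such a point $u$, the whole ball $B(u,2\sigma(u))$ is clustered. Otherwise some $z\in\mathcal Z$ would have $d(u,z)<2\sigma(u)+2\sigma(z)$, which implies $d(u,z)<5\sigma(u)<\rho(u)/8$.

*Step 3: thin.* While some $u\in\operatorname{supp}S'$ has remaining mass $\mu_u>4\theta$ in $B(u,\sigma(u))$, select $u$ and delete that mass. Let $S$ be what remains.

If a ball $B(v,\sigma(v)/3)$ contains a support point $u$, then it lies in $B(u,\sigma(u))$. So $S$ has the stated sparsity.

For selected $u$, put $\chi_u=(2\sigma(u)-d(\cdot,u))^+$. Let $\Phi_j$ be the maximum of the $\chi_u$ with $j(u)\le j$, or zero if there are none. The function $\phi_j=\Phi_j-\Phi_{j-1}$ is 2-Lipschitz, and $0\le\phi_j\le\sum_{j(u)=j}\chi_u$. By (A.2),

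$$\langle\phi_j,x-Y'\rangle=\langle\phi_j,s_j+\operatorname{div}f_j\rangle\le2\theta\sum_{j(u)=j}\sigma(u)+2|f_j|.$$

Sum over $j$. Since $\Phi_J$ is 1-Lipschitz and at most $\rho$,

$$\sum_u\mu_u\sigma(u)\le\langle\Phi_J,S'\rangle\le\frac12\sum_u\mu_u\sigma(u)+C\mathcal W.$$

Thus $\langle\rho,S'-S\rangle\le C\mathcal W$, which proves the bound. In the last case of the statement, $S'=0$. ∎

### A.2. Probability Levels

Solving scenario $\omega$ at $x$ gives

$$x=D_\omega+\varepsilon_\omega s_\omega+\operatorname{div}f_\omega,\qquad s_\omega\ge0,\qquad \mathbb E|f_\omega|=G(x).\tag{A.3}$$

We call $s_\omega$ the *slack*. Its total is an integer. Let $\rho_\omega(v)$ be the least $r$ with $s_\omega(\bar B(v,r))>\theta$, and put $\rho_\omega=\Delta$ if $s_\omega=0$. This is a gauge. Let $\rho_\omega^\pm$ equal $\rho_\omega$ when $\varepsilon_\omega=\pm1$, and zero otherwise.

Put $p_m=\kappa^{-m}$, where $\kappa\ge8$ is an absolute constant fixed in Lemma 6. Define

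$$\rho_m^\pm(v)=\min\{r\ge0:\Pr(\rho_\omega^\pm(v)>r)\le p_m\},\qquad \rho_m=\max(\rho_m^+,\rho_m^-).$$

These gauges increase with $m$, and $\rho_0=0$. Let $M$ be the first index with $p_M$ below every scenario probability. Then

$$\Pr(\rho_\omega(v)>\rho_m(v))\le2p_m,\quad\text{and this probability is zero for }m=M.\tag{A.4}$$

For a pair $S=(S^+,S^-)$ of nonnegative vectors, put

$$e_m(S)=[x-S^++S^-]_{\rho_m}+\langle\rho_m^-,S^+\rangle+\langle\rho_m^+,S^-\rangle.$$

**Lemma 5.** *Let $c=1/40000$. There are pairs $S_1,\dots,S_M$ such that $S_m^++S_m^-$ is $(1/8,c\rho_m)$-sparse and*

$$\sum_mp_me_m(S_m)\le C\,G(x),$$

*with $C$ independent of $\kappa$. If all slacks are half-integral, one may take $S_m=0$.*

*Proof.* First consider the sign $+$, and omit it from all gauges.

Fix $m$ and draw scenarios $\omega_1,\omega_2,\dots$ independently. For $\rho_m(v)>0$, let $j(v)$ be the first index with

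$$\rho_m(v)/4\le\rho_{\omega_j}(v)\le4\rho_{m+1}(v).$$

Let $U_j$ be the union of the balls $B(v,\rho_m(v)/8)$ with $j(v)=j$. Let $f_j$ consist of the arcs of $f_{\omega_j}$ that have an end in $U_j$. Lemma 4 applies with the gauge $\rho_m/8$. We now bound $\sum_j|f_j|$.

Call a scenario *central* at $u$ if $\rho_m(u)/2\le\rho_\omega(u)\le2\rho_{m+1}(u)$, and let $\zeta_m(u)$ be the probability of this event. Suppose that $u\in B(v,\rho_m(v)/8)$. By the Lipschitz property, any scenario central at $u$ passes the test at $v$. Also, any scenario that passes the test at $v$ satisfies

$$0<\rho_m(u)/9\le\rho_\omega(u)\le5\rho_{m+1}(u).\tag{A.5}$$

Thus $u\in U_j$ only if $\omega_j$ satisfies (A.5) and no earlier sample is central at $u$. Let $\ell_\omega(u)$ be the cost of the arcs of $f_\omega$ incident to $u$. Summing a geometric series gives

$$\mathbb E\sum_j|f_j|\le\sum_u\mathbb E\big[\ell_\omega(u)\,1_{(\mathrm{A.5})}\big]/\zeta_m(u).$$

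Fix $u$ and $\omega$. Of the levels satisfying (A.5), at most one has $\rho_m(u)<\rho_\omega(u)/5$. It forms one group. The others form at most six groups, in each of which $\rho_m(u)$ varies by a factor of at most 2. If $l$ is the first level of a group, then throughout that group

$$\zeta_m(u)\ge\Pr\big(\rho_l(u)\le\rho_{\omega'}(u)\le\rho_{l+1}(u)\big)\ge p_l/2,$$

where $\omega'$ is a fresh scenario. So $\sum p_m/\zeta_m(u)\le28$ over these levels. Also, $\sum_u\ell_\omega(u)=2|f_\omega|$.

Apply the same argument to $-x$ and the sign $-$, and restore the superscripts. We obtain $(1/16,\rho_m^\pm/2400)$-sparse vectors $\hat S_m^\pm$ with $\sum_mp_m\hat e_m\le C\,G(x)$, where

$$\hat e_m=[x-\hat S_m^+]_{\rho_m^+}+[x+\hat S_m^-]_{\rho_m^-}.$$

Lemma 3, with $P=\hat S_m^++\hat S_m^-$ and $s=0$, gives

$$\langle\min(\rho_m^+,\rho_m^-),\hat S_m^++\hat S_m^-\rangle\le C\hat e_m.$$

Let $O=\{\rho_m^+<\tau\rho_m\}$. On $O$ we have $\rho_m=\rho_m^-$, and off $O$ we have $\rho_m\le8\rho_m^+$. Use the negative representation on $O$ and the positive one elsewhere. Thus $S_m^-=1_O\hat S_m^-$ and $S_m^+=1_{V\setminus O}\hat S_m^+$. Lemma 1 and the last display give $\mathbb E\,e_m(S_m)\le C\hat e_m$.

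If $B(v,c\rho_m(v))$ contains a point $u\in\operatorname{supp}S_m^\pm$, then it lies in $B(u,\rho_m^\pm(u)/2400)$. This proves sparsity. Finally, half-integral slack of mass at most $\theta$ is zero. ∎

Next we arrange that the remainders at consecutive levels share their mass. A *parcel* $i$ has a position $v_i$, a mass $\mu_i>0$, and a sign $\varsigma_i$. It is present at the levels $a_i<m\le b_i$, where $0\le a_i<b_i\le M$. Parcels may be subdivided. Let $P_m^\pm$ be the mass vector of the parcels of sign $\pm$ present at level $m$.

**Lemma 6.** *For a sufficiently large absolute constant $\kappa$, there are parcels such that $P_m^++P_m^-$ is $(1/8,c\rho_m/2)$-sparse and*

$$\sum_mp_me_m(P_m)+\sum_i\mu_ip_{a_i}\rho_{a_i}(v_i)+\sum_{i:\,b_i<M}\mu_ip_{b_i}\rho_{b_i}(v_i)\le C\,G(x).$$

*Proof.* Start with $P_0=0$, so that $e_0(P_0)=0$. Given $P_{m-1}$, put $\bar e=e_{m-1}(P_{m-1})+e_m(S_m)$ and $\sigma=c\rho_{m-1}/16$.

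By Lemma 3, there is a partial pairing of $P_{m-1}^++S_m^-$ with $P_{m-1}^-+S_m^+$ whose cost, including the penalties $\sigma$, is at most $C\bar e$.

Mass of $P_{m-1}$ that is paired with mass of $S_m$ *continues* at its old position, and the rest of $P_{m-1}$ *ends*. Mass of $S_m$ that is not paired with mass of $P_{m-1}$ *begins* as new parcels.

Thus $P_m$ is $S_m$ with some mass moved, at total cost at most $C\bar e$. It follows that $e_m(P_m)\le C\bar e$. Mass moved to $u$ has travelled at most $3\sigma(u)$. So all mass of $P_m$ in $B(v,c\rho_m(v)/2)$ comes from $B(v,c\rho_m(v))$, which proves sparsity.

The mass that begins or ends, weighted by $\rho_{m-1}$, totals at most $C\bar e$. For unpaired mass this follows from the penalties. Any other such mass is paired with mass of the opposite sign from the same level. If $u$ is the positive end and $u'$ the negative end, then

$$\max\{\rho_{m-1}(u),\rho_{m-1}(u')\}\le\rho_{m-1}^-(u)+\rho_{m-1}^+(u')+d(u,u').$$

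The first two terms are counted in $\bar e$, and the third in the pairing cost.

The constant in $e_m(P_m)\le C(e_{m-1}(P_{m-1})+e_m(S_m))$ does not depend on $\kappa$. Take $\kappa\ge2C$, multiply by $p_m$, and sum. Lemma 5 completes the proof. ∎

### A.3. The Auxiliary Network

Assume $G(x)>0$, and put $\gamma=c/16$. We use the scales $r_j=2^j$, from $r_{j_0}\le\min\{1/100,G(x)/n\}$ up to the first one exceeding $20\Delta/\gamma$. Define

$$Z_j^\pm(v)=\Pr(\rho_\omega^\pm(v)>r_j),\qquad Z_j=Z_j^++Z_j^-.$$

At scale $j$, scan the points in order of increasing $Z_j$. Declare a point a *hub* if it is more than $8r_j$ from all earlier hubs. Each $v$ then has a hub $\pi_j(v)$ with

$$d(v,\pi_j(v))\le8r_j,\qquad Z_j(\pi_j(v))\le Z_j(v).$$

Define $\pi_j^+$ and $\pi_j^-$ in the same way from $Z_j^+$ and $Z_j^-$.

The *hub graph* has the nodes $v^j=(\pi_j(v),j)$. Nodes $(u,j)$ and $(u',j')$ are adjacent if $|j-j'|\le1$ and $d(u,u')\le24\min(r_j,r_{j'})$. The *price* of node $(u,j)$ is $r_jZ_j(u)$. The unit price of an edge is the sum of the prices of its ends. We identify the bottom nodes $v^{j_0}$ with $V$.

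Let $\alpha_i$ and $\beta_i$ be the least scale indices with

$$r_{\alpha_i}\ge10\rho_{a_i}(v_i)/\gamma,\qquad r_{\beta_i}\ge\rho_{b_i}(v_i).$$

Call parcel $i$ *long* if $\alpha_i<\beta_i$. Its *foot* is $v_i^{\alpha_i}$ and its *top* is $v_i^{\beta_i}$. For every $v$ and $r>0$,

$$\sum\{\mu_i:\ i\text{ long},\ d(v_i,v)<\gamma r,\ r_{\alpha_i}\le2r,\ r_{\beta_i}\ge r/2\}\le1/8.\tag{A.6}$$

Indeed, these parcels satisfy $\rho_{a_i}(v)<r/8\le\rho_{b_i}(v)$. They are therefore all present at the first level $m$ with $\rho_m(v)\ge r/8$, and they lie in $B(v,c\rho_m(v)/2)$.

**Lemma 7.** *There is a flow $g$ on a forest in the hub graph, of price at most $C\,G(x)$, such that*

$$x+\sum_{i\text{ long}}\varsigma_i\mu_i\big(1_{\mathrm{top}(i)}-1_{\mathrm{foot}(i)}\big)\equiv\operatorname{div}g.$$

*Proof.* Let $q_m(v)=v^j$ for the least $j$ with $r_j\ge\rho_m(v)$, and extend $q_m$ linearly to vectors.

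By (A.4), the path from $q_m(v)$ up to a higher node $v^j$ has price at most $Cp_mr_j$. For $v\ne v'$, ascend from both points to the first scale that is at least $d(v,v')+\rho_m(v)$. This joins $q_m(v)$ to $q_m(v')$ at price at most

$$Cp_m\big(d(v,v')+\rho_m(v)\big).\tag{A.7}$$

For $m=M$ these prices are zero.

Choose representations $x\equiv L_m+\operatorname{div}f_m$, where

$$L_m=P_m^+-P_m^-+R_m,\qquad |f_m|+\langle\rho_m,|R_m|\rangle\le e_m(P_m),$$

and $L_0=R_0=x$. Put $T_m=L_{m-1}-L_m$. Telescoping gives

$$x+\sum_i\varsigma_i\mu_i\big(1_{q_{b_i}(v_i)}-1_{q_{a_i}(v_i)}\big)=\sum_{m=1}^Mq_{m-1}T_m+\sum_{m=1}^M(q_{m-1}-q_m)R_m+q_ML_M.$$

We route each term on the right, modulo integers. The last term has integer total and is routed for free. The $m$th middle term has price at most $Cp_me_m(P_m)$.

For the first terms, put

$$\mathcal W_m=\langle\rho_{m-1},|T_m|\rangle+|f_{m-1}|+|f_m|.$$

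Lemma 6 gives $\sum_mp_m\mathcal W_m\le C\,G(x)$. We have $T_m=Y+\operatorname{div}f_m-\operatorname{div}f_{m-1}$ for an integral $Y$, and so $\|Y\|_{\rho_{m-1}}\le\mathcal W_m$.

Take an optimal integral representation $Y=Y'+\operatorname{div}f'$. Then $T_m-Y'$ has a direct transport of cost at most $2\mathcal W_m$, and $\langle\rho_{m-1},|T_m-Y'|\rangle\le2\mathcal W_m$. By (A.7), the vector $q_{m-1}(T_m-Y')$ can be routed at price at most $Cp_m\mathcal W_m$.

Finally, adjust the parcels. For a long parcel, use the path from $q_{a_i}(v_i)$ to its foot. For any other parcel, use the path from $q_{a_i}(v_i)$ to $q_{b_i}(v_i)$. In either case the price is at most $C\mu_ip_{a_i}\rho_{a_i}(v_i)$, and Lemma 6 bounds the sum. Cancelling cycles makes the support a forest without increasing the price. ∎

From now on, all parcels are long. Put $\delta=2^{-14}$.

For each scale $j$ and each sign, consider the parcels of that sign with $\alpha_i\le j<\beta_i$. While some ball $\bar B(z,8r_j)$ contains ungrouped mass at least $\delta$, group exactly $\delta$ of it into a *bucket* located at $z$.

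Each remaining parcel joins the *pool* of its sign located at $\pi_j^{-\varsigma_i}(v_i)$. By construction,

$$\text{each closed ball of radius }8r_j\text{ contains less than }\delta\text{ of the parcel mass of one sign pooled at scale }j.\tag{A.8}$$

Buckets and pools are called *stations*. Each station is a new arc with a lower node and an upper node. The *route* of parcel $i$ runs from its foot, through its stations in order of scale, to its top. Separate connecting arcs join the successive parts of each route. A positive parcel sends $\mu_i$ up its route, and a negative parcel sends $\mu_i$ down it.

Let $g$ now denote the whole flow, including the routes. At the bottom nodes, $\operatorname{div}g\equiv x$. At all other nodes, $\operatorname{div}g$ is integral.

Round each arc to an adjacent multiple of $\delta$, preserving its mean and the divergence at all nonbottom nodes. To do so, merge the bottom nodes and repeatedly make a mean-zero push around a cycle of unrounded arcs, as in [16].

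Call the result $\tilde g$, and put $\xi=g-\tilde g$. Then

$$|\xi_e|\le\delta,\qquad \xi_e\le g_e,\qquad \mathbb E|\xi_e|\le2g_e,\qquad \xi_e=0\text{ on buckets}.\tag{A.9}$$

Define $x'=x-\operatorname{div}\xi$ on the bottom nodes. Then $x'\in\delta\mathbb Z^V$ and $x'(V)=x(V)$.

### A.4. Cost of the First Rounding

**Lemma 8.** *$\mathbb E\,G(x')\le C\,G(x)$.*

*Proof.* In scenario $\omega$, call a hub node or pool at location $u$ and scale $j$ *tight* if $\rho_\omega(u)>r_j$. Call a parcel *crossing* if $r_{\alpha_i}<\rho_\omega(v_i)\le r_{\beta_i}$.

*Step 1: the budget.* Let $\Theta_\omega$ be $|f_\omega|+nr_{j_0}$ plus the following charges:

- (a) $g_er_j$ for each tight end $(u,j)$ of each forest edge $e$;
- (b) $\mu_ir_{\alpha_i}$ if the foot of $i$ is tight or $\rho_\omega(v_i)>\gamma r_{\alpha_i}/10$;
- (c) $\mu_ir_{\beta_i}$ if the top of $i$ is tight or $\rho_\omega(v_i)>r_{\beta_i}$;
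- (d) if $\varsigma_i=-\varepsilon_\omega$, then $\mu_i\rho_\omega(v_i)$ when $i$ is crossing, and $\mu_ir_j$ for each tight pool of scale $j$ on its route.

We claim that $\mathbb E\,\Theta_\omega\le C\,G(x)$.

The expectation of (a) is the price of the forest flow. Charges (b) and (c) are bounded using (A.4), the choice of hubs, and Lemma 6. Parcels with $\alpha_i=j_0$ add at most $nr_{j_0}$ to (b), by (A.6).

For parcel $i$, the expectation of (d) is at most

$$3\mu_i\sum_{\alpha_i\le j<\beta_i}r_jZ_j^{-\varsigma_i}(v_i).$$

Group the scales by the position of $r_j$ among the quantiles $\rho_m^{-\varsigma_i}(v_i)$. The sum over $j$ is then at most

$$2\sum_{a_i<m\le b_i}p_{m-1}\rho_m^{-\varsigma_i}(v_i)+1_{\{b_i<M\}}\,p_{b_i}r_{\beta_i}.$$

Lemma 6 and the definition of $e_m$ now prove the claim.

Fix a scenario. The construction is symmetric in the signs, so assume $\varepsilon_\omega=+1$. We show that its cost at $x'$, averaged over the rounding, is at most $C\Theta_\omega$.

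*Step 2: match positive crossing parcels to slack.* Let $\nu$ be the mass vector of the positive crossing parcels. We claim that

$$[x-\nu]_{\rho_\omega}\le C\Theta_\omega.\tag{A.10}$$

Restrict the congruence in Lemma 7 to tight nodes, and send each node to its location. All bottom nodes are tight except those with $\rho_\omega=0$, whose entries have norm zero.

A forest edge with two tight ends contributes norm at most $24g_er_j$. If $(u,j)$ is its only tight end, then $\rho_\omega(u)\le26r_j$, so it contributes at most $26g_er_j$. Charge (a) covers both cases.

For $j\in\{\alpha_i,\beta_i\}$, replace

$$1_{\{v_i^j\text{ tight}\}}1_{\pi_j(v_i)}\quad\text{by}\quad1_{\{\rho_\omega(v_i)>r_j\}}1_{v_i}.$$

The difference has norm at most $9r_j$ and vanishes when both indicators do. Charges (b) and (c) cover these replacements. What remains is the signed mass of the crossing parcels, and (d) covers its negative part. This proves (A.10).

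By (A.6), $\nu$ is $(1/8,\gamma\rho_\omega)$-sparse. By (A.3) and (A.10), we have $[\nu-s_\omega]_{\gamma\rho_\omega}\le C\Theta_\omega$. Apply Lemma 3 and call the paired parcels *backed*.

Form $s'$ from $s_\omega$ by moving each paired piece of slack to its parcel. Thus $s'$ includes the backed parcels, and

$$W(s_\omega,s')+\sum_{i\text{ positive, crossing, unbacked}}\mu_i\rho_\omega(v_i)\le C\Theta_\omega.\tag{A.11}$$

Slack moved to $v_i$ travels at most $\gamma\rho_\omega(v_i)$. Therefore

$$s'\big(\bar B(v,2\rho_\omega(v))\big)>\theta\quad\text{whenever }\rho_\omega(v)<\Delta.\tag{A.12}$$

*Step 3: extend the dual potential.* Let $\phi$ be an optimal potential in (3) for $D_\omega-x'$, with $0\le\phi\le\Delta$. Put $H=2^{16}$ and $t_j=Hr_j$. Assign heights as follows:

- bottom nodes have height 0;
- other hub nodes of scale $j$ have height $t_j$;
- the two nodes of a scale-$j$ station have heights $t_j+24r_j$ and $t_{j+1}-24r_j$.

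At a node with location $u$ and height $t$, put $\Psi=(\phi(u)-t)^+$. Since $\operatorname{div}\xi$ vanishes away from the bottom, (A.3) and (A.11) give

$$N(D_\omega-x')\le C\Theta_\omega-\langle\phi,s'\rangle+\sum_e\xi_e\big(\Psi(\text{tail of }e)-\Psi(\text{head of }e)\big).\tag{A.13}$$

Divide the height axis into the intervals

$$J_j=[t_j-16r_j,\ t_j+32r_j],\qquad I_j=[t_j+32r_j,\ t_{j+1}-32r_j],$$

and extend $J_{j_0}$ down to 0.

A node of height $t$ at distance $\ell$ from $v_i$ satisfies

$$(\phi(v_i)-t-\ell)^+\le\Psi\le(\phi(v_i)-t+\ell)^+.\tag{A.14}$$

Along the route of $i$, the intervals $[t-\ell,t+\ell]$ occur in increasing order and have disjoint interiors. Hence $\Psi$ is nonincreasing upwards along every route.

*Step 4: bound the arcs in (A.13).* We treat the three kinds of arcs separately.

Root each tree of the forest and assign each edge to its child end. An edge assigned to $(u,j)$ contributes at most $2Hr_j|\xi_e|$.

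On positive routes, use $\xi_e\le g_e$, and use $\xi_e=0$ on buckets. By (A.14), these routes contribute at most

$$\sum_{i\text{ positive}}\mu_i\,\big|E_i\cap[0,\phi(v_i)]\big|.\tag{A.15}$$

Here $|\cdot|$ denotes length. The set $E_i$ is the union of the $J_j$ with $\alpha_i\le j\le\beta_i$ and the $I_j$ for which $i$ is pooled at scale $j$.

Now consider a negative station $e$ of scale $j>j_0$. The connecting arcs on each side of it carry total rounded flow $\tilde g_e$. Their potential differences are at most $48r_j$ below and $96r_j$ above. The station and its connecting arcs therefore contribute at most

$$144r_j\tilde g_e+Hr_j|\xi_e|\le144r_jg_e+2Hr_j|\xi_e|.\tag{A.16}$$

Distribute the first term on the right among the station's parcels, $144r_j\mu_i$ to each. The second term occurs only for pools.

By (A.6) and (A.9), everything at scales $j_0$ and $j_0+1$ contributes at most $Cnr_{j_0}$.

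Consider the terms $2Hr_j|\xi_e|$ at tight hub nodes and tight negative pools. They do not depend on $\phi$. By (A.9), (a), and (d), their expected sum is at most $C\Theta_\omega$.

Next take a parcel that is negative or unbacked. Its terms at scales with $\gamma r_j/10<\rho_\omega(v_i)$ total at most $C\mu_i\min\{r_{\beta_i},\rho_\omega(v_i)\}$. If there are any such terms, they are covered as follows:

- by (b), if $\rho_\omega(v_i)\le r_{\alpha_i}$;
- by (c), if $\rho_\omega(v_i)>r_{\beta_i}$;
- by (d) or (A.11), if the parcel is crossing.

It remains to show that all the other terms total at most $\langle\phi,s'\rangle$, for every outcome of the rounding.

*Step 5: absorb the remaining terms.* Put $\Gamma_j(v)=|I_j\cap[0,\phi(v)]|$. Let $s^{(j)}$ be $s'$ minus the backed parcels that are pooled at scale $j$. After the terms of the backed parcels in (A.15) are subtracted from $\langle\phi,s'\rangle$, there remains at least

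$$\sum_j\langle\Gamma_j,s^{(j)}\rangle.\tag{A.17}$$

At a scale $j\ge j_0+2$, we attach the outstanding terms to three families of *sites*.

1. Each hub node that is not tight carries at most $2H\delta r_j=8r_j$.
2. Each negative pool that is not tight carries at most $8r_j$.
3. The remaining parcel terms have $\alpha_i\le j\le\beta_i$ and $\rho_\omega(v_i)\le\gamma r_j/10$. As sites, choose a maximal set of their positions with pairwise distances at least $\gamma r_j$. Assign each parcel to a site at distance less than $\gamma r_j$. By (A.6) and (A.8), each site carries at most $144r_j/8+H\delta r_j=22r_j$.

Within each family, the balls $\bar B(u,2\rho_\omega(u))$ around the sites are disjoint and have radius at most $2r_j$.

We may drop a site unless $\phi>t_{j-1}$ somewhere within $30r_j$ of it. Indeed, if there is no such point, its terms in (A.15) vanish, and so does $\Psi$ at both ends of every other arc it accounts for.

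For a site $u$ that is kept, $\rho_\omega(u)\le r_j<t_{j-1}<\Delta$. On its ball we have $\phi>t_{j-1}-32r_j$, and hence

$$\Gamma_{j-2}\ge(H/4-40)r_j\ge Hr_j/8.$$

Since $2r_j=8r_{j-2}$, statements (A.8) and (A.12) show that this ball has $s^{(j-2)}$-mass at least $\theta-\delta\ge1/128$. It therefore contributes at least $Hr_j/1024=64r_j$ to $\langle\Gamma_{j-2},s^{(j-2)}\rangle$.

Because $8+8+22<64$, the term $\langle\Gamma_{j-2},s^{(j-2)}\rangle$ pays for all three families at scale $j$. Summing over $j$ shows that (A.17) pays for all outstanding terms. Thus (A.13) has expectation at most $C\Theta_\omega$. ∎

### A.5. Removing One Binary Digit

**Lemma 9.** *If $x\in\frac12\mathbb Z^V$ has integer total and $G(x)<\infty$, one can find an integral $X$ with the same total and $G(X)\le C\,G(x)$.*

*Proof.* Choose half-integral solutions in (A.3), and define the gauges for this $x$. If there is any slack, then $\rho_\omega(v)$ is the distance to the nearest point with slack, and that point has at least $1/2$ of it. Lemma 5 gives $\sum_mp_m[x]_{\rho_m}\le C\,G(x)$.

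Let $\mathcal T_0$ be the set of nonintegral points. For $m=1,\dots,M$, find a minimum-cost partial matching of $\mathcal T_{m-1}$ in which an unmatched point $v$ pays $3\rho_m(v)$. Let $c_m$ be its cost and $\mathcal T_m$ its set of unmatched points. By optimality,

$$d(u,v)\ge3\rho_m(u)+3\rho_m(v)\quad\text{for distinct }u,v\in\mathcal T_m.\tag{A.18}$$

The set $\mathcal T_M$ has even size. Match it arbitrarily, and call this level $M+1$. Obtain $X$ by rounding one end of each matching edge up and the other down.

We first bound $c_m$. Double an optimal error vector for $[\frac121_{\mathcal T_{m-1}}]_{\rho_m}$, and represent it by an optimal integral pair $(f,R)$. Keep the arcs with odd flow. Join each point with odd $R$ to an extra root by an edge of length $\rho_m$.

Apart from the root, the vertices of odd degree are exactly those of $\mathcal T_{m-1}$. So edge-disjoint paths join these points in pairs or to the root. A path from $v$ to the root has length at least $\rho_m(v)$. The earlier matchings relate $\frac121_{\mathcal T_{m-1}}$ to $x$, and we obtain

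$$c_m\le6\big[\tfrac121_{\mathcal T_{m-1}}\big]_{\rho_m}\le6[x]_{\rho_m}+3\sum_{l<m}c_l.$$

Since $\kappa\ge8$, it follows that $\sum_mp_mc_m\le C\,G(x)$.

Fix $\omega$. Let $l(v)\le M$ be the first level with $\rho_\omega(v)\le\rho_{l(v)}(v)$. Call a point $u$ matched at level $m$ *exposed* if either of the following holds:

- $l(u)\ge m$;
- for some $l\ge m$, there is a point $v\in\mathcal T_l$ with $l(v)=l$ and $d(u,v)\le2\rho_l(v)$.

By (A.18), for each $l$ at most one $v\in\mathcal T_l$ satisfies the distance condition, and this point does not depend on $\omega$. So by (A.4), $u$ is exposed with probability at most

$$2p_{m-1}+\sum_{l\ge m}2p_{l-1}\le6p_{m-1}.$$

It is never exposed if $m=M+1$.

Every unexposed point $v$ lies in $\mathcal T_{l(v)}$. Distinct unexposed points have distinct nearest slack points. To see this, suppose that $u$ and $v$ share one, with $\rho_\omega(u)\le\rho_\omega(v)$. Put $l=l(v)$. Then $0<d(u,v)\le2\rho_l(v)$, so (A.18) gives $u\notin\mathcal T_l$. Thus $u$ was matched at a level at most $l$ and is exposed, a contradiction.

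For any potential in (3) with $0\le\phi\le\Delta$,

$$\langle\phi,\varepsilon_\omega(D_\omega-X)\rangle\le|f_\omega|-\langle\phi,s_\omega\rangle+\tfrac12\sum_{\text{edges }uu'}|\phi(u)-\phi(u')|.$$

On each edge, let $u$ be the end with the larger potential. If $u$ is exposed, bound the difference by the length of the edge. Otherwise, bound it by $\phi(u)\le\phi(z_u)+\rho_{l(u)}(u)$, where $z_u$ is a nearest slack point.

The points $z_u$ are distinct, so $\langle\phi,s_\omega\rangle$ pays for all the terms $\frac12\phi(z_u)$. If there is no slack, use $\phi(u)\le\Delta\le\rho_{l(u)}(u)$ instead. Taking expectations gives

$$G(X)\le G(x)+C\sum_{m=1}^Mp_{m-1}c_m\le C\,G(x).\qquad∎$$

### A.6. Proof of Theorem 2

If $G(x)=0$, then $\varepsilon_\omega(x-D_\omega)\ge0$ in every scenario. Any rounding to adjacent integers that preserves the total keeps these inequalities, and so has cost zero.

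Otherwise, Lemma 8 gives a vector in $2^{-14}\mathbb Z^V$. For $q=14,13,\dots,1$, multiply the current vector and all $D_\omega$ by $2^{q-1}$, apply Lemma 9, and scale back. The result is integral and has the same total. Each of the fifteen steps loses an absolute constant factor.

It remains to check the running time. The numbers of levels and scales are polynomial in the input length. In Lemma 5 only the order in which scenarios first appear matters, so it can be sampled without replacement. Each threshold $\tau$ has polynomially many distinct outcomes.

The quantities $[\,\cdot\,]_\rho$ never have to be computed. The proofs construct explicit representations that attain their bounds, and every later step may use these in place of optimal ones.

Each level creates or subdivides $O(n)$ parcels. By (A.6), each scale has $O(n)$ buckets, and each bucket subdivides at most one parcel. All other operations are greedy selections, minimum-cost flows, minimum-cost matchings, and flow roundings. The expected running time is therefore polynomial. ∎
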